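# A Short Proof of the Approximation Bounds for Semidefinite Relaxation of Max-Min-Fair Multicast Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multiantenna base station serves $M$ users, divided into multicast groups, and seeks beamformers that maximize the smallest signal-to-interference-plus-noise ratio (SINR) under a total power constraint. Chang, Luo, and Chi proved that semidefinite relaxation (SDR) followed by $L$ Gaussian randomizations approximates this problem within a factor $30M$ with probability at least $1-(0.9393)^L$. This paper gives a short, self-contained proof of their theorem in its full generality. The event that a user receives a low SINR is written as the event that one indefinite Gaussian quadratic form is nonpositive, and a single Chernoff bound controls it. No rank reduction, case distinction, or separate estimate of the transmit power is needed. The success probability for the factor $30M$ improves to $1-(2/15)^L$. The same calculation gives their factor $80M^2$ for real-valued problems, with probability at least $1-20^{-L/2}$.**

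***Index Terms*—Approximation bound, Chernoff bound, Gaussian randomization, multicast beamforming, semidefinite relaxation (SDR).**

## I. Introduction

An antenna array allows a base station to deliver different data streams to several groups of receivers in one frequency band. Each stream interferes with the other groups, so the beams have to be designed together. The max-min-fair design spends a fixed power budget on making the weakest SINR as large as possible. This problem is NP-hard [1], [2]. A standard remedy is to solve its semidefinite relaxation and then draw candidate beamformers from a Gaussian distribution whose covariance is the relaxed solution.

For a single group of $M$ receivers, Luo, Sidiropoulos, Tseng, and Zhang [3] showed that this method loses a factor $\mathcal O(M)$. With several groups, each SINR is a quotient whose numerator and denominator are both random. Chang, Luo, and Chi [4] treated general quotients of this kind, in which the two may be dependent. They obtained the factor $30M$ for complex data and $80M^2$ for real data. Their proof first reduces the rank of the relaxed solution. It then diagonalizes the numerator and controls the dependence of the denominator through a case analysis and moment estimates.

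This paper proves the same theorems from two observations. First, every candidate uses the full power budget, so the noise term can be written as a quadratic form and merged with the interference. Second, one should diagonalize a weighted *difference* of the numerator and denominator. The failure event then concerns a sum of independent variables, and its Chernoff bound is a product that can be estimated from two traces. The complete proof is Section IV-A. It uses only the spectral theorem and elementary probability.

## II. Multicast Beamforming and Its Semidefinite Relaxation

Let the base station have $N$ antennas and serve $G$ groups, of sizes $m_1,\ldots,m_G$, with beamformers $\boldsymbol w_1,\ldots,\boldsymbol w_G\in\mathbb C^N$. Put $M=\sum_k m_k$. Receiver $i$ of group $k$ has a nonzero channel correlation matrix $\mathbf R_{k,i}\succeq\mathbf 0$ and noise variance $\sigma_{k,i}^2>0$. Its SINR is

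$$\mathrm{SINR}_{k,i}=\frac{\boldsymbol w_k^H\mathbf R_{k,i}\boldsymbol w_k}{\sum_{l\ne k}\boldsymbol w_l^H\mathbf R_{k,i}\boldsymbol w_l+\sigma_{k,i}^2}.$$

Stack the beamformers into $\boldsymbol w\in\mathbb C^n$, where $n=GN$, and number the receivers $j=1,\ldots,M$. With power budget $P>0$, the design problem is

$$u^\star=\max_{\|\boldsymbol w\|^2\le P}\ \min_{j=1,\ldots,M}f_j(\boldsymbol w),\qquad f_j(\boldsymbol w)=\frac{\boldsymbol w^H\mathbf A_j\boldsymbol w}{\boldsymbol w^H\mathbf B_j\boldsymbol w+1}.\tag{1}$$

Here $\mathbf A_j$ and $\mathbf B_j$ are block diagonal. For receiver $(k,i)$, the matrix $\mathbf R_{k,i}/\sigma_{k,i}^2$ occupies block $k$ of $\mathbf A_j$ and every diagonal block of $\mathbf B_j$ other than block $k$. The remaining blocks are zero.

As in [4], we now drop the block structure. **From here on, $\mathbf A_j\ne\mathbf 0$ and $\mathbf B_j$ are arbitrary $n\times n$ Hermitian positive semidefinite matrices.** Replacing $\boldsymbol w\boldsymbol w^H$ by a positive semidefinite matrix of any rank gives the relaxation

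$$v^\star=\max_{\mathbf W\succeq\mathbf 0,\ \operatorname{tr}(\mathbf W)\le P}\ \min_{j=1,\ldots,M}\frac{\operatorname{tr}(\mathbf A_j\mathbf W)}{\operatorname{tr}(\mathbf B_j\mathbf W)+1}.\tag{2}$$

Both maxima are attained, by compactness. The feasible point $(P/n)\mathbf I$ shows that $v^\star>0$. Hence every optimal $\mathbf W^\star$ is nonzero, and a circularly symmetric Gaussian vector $\boldsymbol\xi\sim\mathcal N_c(\mathbf 0,\mathbf W^\star)$ is nonzero almost surely. Table I restates the procedure of [4, Table II].

**TABLE I. SDR Procedure for Problem (1)**

| Step | Operation |
|---|---|
| (S1) | Take any optimal solution $\mathbf W^\star$ of (2) and an integer $L\ge1$. |
| (S2) | Draw independent $\boldsymbol\xi^{(1)},\ldots,\boldsymbol\xi^{(L)}\sim\mathcal N_c(\mathbf 0,\mathbf W^\star)$. Set $\boldsymbol w^{(\ell)}=\sqrt P\,\boldsymbol\xi^{(\ell)}/\lVert\boldsymbol\xi^{(\ell)}\rVert$. |
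| (S3) | Return the best candidate. Its value is $\hat u^\star=\max_\ell\min_j f_j(\boldsymbol w^{(\ell)})$. |

## III. Approximation Ratio

The quality measure of [4] is $\gamma=\max\{v^\star/u^\star,\,u^\star/\hat u^\star\}$. Since $\hat u^\star\le u^\star\le v^\star$,

$$\gamma\le v^\star/\hat u^\star.\tag{3}$$

A worst-case guarantee is a bound on $\gamma$ that holds for each instance with a stated probability, where neither the bound nor the probability depends on $\mathbf A_j$, $\mathbf B_j$, $P$, or $n$.

### A. Unicast and Single Group Scenarios

If every group has one member, the relaxation of the beamforming problem is exact; see [5] and [4, Sec. III-A]. If there is only one group, then $\mathbf B_j=\mathbf 0$, and [3] gives $v^\star/u^\star\le8M$. Our proof keeps the outer scheme of [3] and [4]: bound the failure probability of one receiver, then take a union bound.

Without interference, the required estimate is a lower tail bound for one positive semidefinite Gaussian form. Exponential moments give such bounds with no restriction on the rank. See So, Ye, and Zhang [6] for their use in semidefinite rounding, and Tu and Boczar [7, Lemma 2.2] for a short derivation from the inequality $\prod_i(1+a_i)\ge1+\sum_i a_i$, where $a_i\ge0$. Lemma 1 below adapts that calculation to a random, dependent denominator.

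### B. Multigroup Scenario

The general bounds are those of [4]. Later work extends the analysis to additional power or interference constraints and to rank-two Alamouti transmission [8]–[10]. For the theorem with arbitrary $\mathbf A_j$ and $\mathbf B_j$, we know of no earlier proof simpler than the original.

The tools used here are classical. Converting a quotient of quadratic forms into an indefinite form is standard in distribution theory; see the survey [11]. The transform of a complex Gaussian quadratic form is given by Turin [12], and Chernoff bounds for indefinite forms are familiar from error analysis on fading channels, for example [13]. Indefinite forms also occur in the SDR analysis of [14]. Our contribution is to combine these tools into a direct proof of the theorems of [4].

## IV. SDR Approximation Ratio for the General Problem

The last assertion of the following theorem contains [4, Theorem 1].

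**Theorem 1:** Let $P>0$, and let $\mathbf A_j\ne\mathbf 0$ and $\mathbf B_j$, $j=1,\ldots,M$, be Hermitian positive semidefinite. For every optimal solution $\mathbf W^\star$ of (2) and every $t>0$, the procedure in Table I satisfies

$$\Pr\left(\hat u^\star\le\frac{v^\star}{t}\right)\le\left(\frac{4M}{t}\right)^L.\tag{4}$$

In particular,

$$\max\left\{\frac{v^\star}{u^\star},\frac{u^\star}{\hat u^\star}\right\}\le30M\tag{5}$$

with probability at least $1-(2/15)^L$, which exceeds $1-(0.9393)^L$.

The gap $v^\star/u^\star$ can grow linearly in $M$; see [3] and [4, Example 1]. The next example shows that the randomization step alone can also lose this much.

*Example 1:* Let $n=M\ge2$, $P=1$, $\mathbf A_j=\boldsymbol e_j\boldsymbol e_j^H$, and $\mathbf B_j=\mathbf I$, where $\boldsymbol e_j$ is the $j$th coordinate vector. Then $u^\star=v^\star=1/(2M)$, and $\mathbf W^\star=\mathbf I/M$ is optimal. The vector of squared moduli of a candidate's entries is uniform on the probability simplex. For $t>1$, the points whose coordinates all exceed $1/(Mt)$ form a copy of that simplex scaled by $1-1/t$. Thus

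$$\Pr(\hat u^\star\le v^\star/t)=\left(1-(1-1/t)^{M-1}\right)^L.$$

For fixed $L$, this stays bounded away from one only if $t$ grows at least linearly in $M$. ■

For real data and real beamformers, the factor in (5) becomes $80M^2$. Appendix II gives the one change needed in the proof.

### A. Proof of Theorem 1

We need one lemma.

**Lemma 1:** Let $\mathbf A,\mathbf C,\mathbf W$ be Hermitian positive semidefinite, with $\operatorname{tr}(\mathbf A\mathbf W)>0$ and $\operatorname{tr}(\mathbf C\mathbf W)>0$. If $\boldsymbol\xi\sim\mathcal N_c(\mathbf 0,\mathbf W)$ and $\eta>0$, then

$$\Pr\left(\frac{\boldsymbol\xi^H\mathbf A\boldsymbol\xi}{\operatorname{tr}(\mathbf A\mathbf W)}\le\eta\,\frac{\boldsymbol\xi^H\mathbf C\boldsymbol\xi}{\operatorname{tr}(\mathbf C\mathbf W)}\right)\le4\eta.\tag{6}$$

*Proof:* Multiplying $\mathbf A$ or $\mathbf C$ by a positive number does not change the event. We may therefore assume that $\operatorname{tr}(\mathbf A\mathbf W)=1/(2\eta)$ and $\operatorname{tr}(\mathbf C\mathbf W)=1/2$. The event is then $Z\le0$, where $Z=\boldsymbol\xi^H(\mathbf A-\mathbf C)\boldsymbol\xi$.

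Let $\mathbf S=\mathbf W^{1/2}\mathbf U$, with the unitary matrix $\mathbf U$ chosen so that $\mathbf S^H(\mathbf A-\mathbf C)\mathbf S$ is diagonal. Since $\mathbf S\mathbf S^H=\mathbf W$, we may take $\boldsymbol\xi=\mathbf S\boldsymbol x$ with $\boldsymbol x\sim\mathcal N_c(\mathbf 0,\mathbf I)$. Let $a_i\ge0$ and $c_i\ge0$ be the diagonal entries of the positive semidefinite matrices $\mathbf S^H\mathbf A\mathbf S$ and $\mathbf S^H\mathbf C\mathbf S$. Their off-diagonal entries cancel in the difference, so

$$Z=\sum_i(a_i-c_i)|x_i|^2,\qquad\sum_i a_i=\frac1{2\eta},\qquad\sum_i c_i=\frac12.\tag{7}$$

The $|x_i|^2$ are independent exponential variables of mean one, and $\mathrm E\{e^{-\lambda|x_i|^2}\}=1/(1+\lambda)$ for $\lambda>-1$. As $a_i-c_i\ge-1/2$, we obtain

$$\begin{aligned}\Pr(Z\le0)\le\mathrm E\{e^{-Z}\}&=\prod_i\frac1{1+a_i-c_i}\le\prod_i\frac1{(1+a_i)(1-c_i)}\\&\le\frac1{\left(1+\sum_i a_i\right)\left(1-\sum_i c_i\right)}=\frac{4\eta}{1+2\eta}\le4\eta.\end{aligned}\tag{8}$$

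The second inequality uses $a_ic_i\ge0$. The third uses $\prod_i(1+a_i)\ge1+\sum_i a_i$ and $\prod_i(1-c_i)\ge1-\sum_i c_i$, which hold by induction for $a_i\ge0$ and $0\le c_i\le1$. ■

*Proof of Theorem 1:* Put $\mathbf C_j=\mathbf B_j+\mathbf I/P\succ\mathbf 0$. A candidate $\boldsymbol w=\sqrt P\,\boldsymbol\xi/\|\boldsymbol\xi\|$ has $\|\boldsymbol w\|^2=P$, while $0<\operatorname{tr}(\mathbf W^\star)\le P$. Hence

$$f_j(\boldsymbol w)=\frac{\boldsymbol\xi^H\mathbf A_j\boldsymbol\xi}{\boldsymbol\xi^H\mathbf C_j\boldsymbol\xi},\qquad\frac{\operatorname{tr}(\mathbf A_j\mathbf W^\star)}{\operatorname{tr}(\mathbf C_j\mathbf W^\star)}\ge\frac{\operatorname{tr}(\mathbf A_j\mathbf W^\star)}{\operatorname{tr}(\mathbf B_j\mathbf W^\star)+1}\ge v^\star>0.\tag{9}$$

Lemma 1 with $\eta=1/t$ therefore gives $\Pr(f_j(\boldsymbol w)\le v^\star/t)\le4/t$ for each $j$. By the union bound, a candidate has value at most $v^\star/t$ with probability at most $4M/t$. The $L$ candidates are independent, which proves (4). Taking $t=30M$ and using (3) proves (5). ■

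## V. Discussions

Table II lists the steps of the original proof and what replaces them.

**TABLE II. Comparison of the Two Proofs**

| Task | Proof in [4] | Present proof |
|---|---|---|
| Remove the dependence on $n$ | A rank-reduction theorem supplies an optimal solution of rank at most $\sqrt M$ | Only traces enter (8) |
| Handle the dependent denominator | Two diagonalizations, two cases for the largest eigenvalue, conditioning, and second and fourth moments | One diagonalization and (8) |
| Meet the power budget | A separate tail event and a rescaling | Substitution of $\mathbf B_j+\mathbf I/P$ |
| Treat $M\le3$ | A rank-one decomposition | No special case |
| Obtain the constants | Three tuned parameters and a comparison of two tail bounds | Set $t=30M$ |

Because rank plays no role, Theorem 1 applies to whichever optimal solution a solver returns. In the beamforming problem, this includes block diagonal solutions, for which the groups are randomized independently as in [4, Table I]. Optimality itself is used only to name the value $v^\star$. If the solver stops at a feasible matrix of value $v>0$, the same proof gives (4) with $v$ in place of $v^\star$.

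The factor 4 in Lemma 1 is the cost of the Chernoff bound. Appendix I removes it for complex data. That refinement is not needed for either theorem of [4].

## Appendix I. The Best Constant in Lemma 1

**Proposition 1:** In the complex setting of Lemma 1, the probability in (6) is at most $\eta$, and no smaller constant multiple of $\eta$ is a valid bound in general. Consequently, under the assumptions of Theorem 1,

$$\Pr(\hat u^\star\le v^\star/t)\le(M/t)^L\qquad\text{and}\qquad v^\star\le Mu^\star.\tag{10}$$

The idea comes from reliability theory. There, $\Pr(X\le y)\le y/\mathrm E\{X\}$ is a known bound for lifetimes that are "new better than used in expectation," a class treated in [15]. We prove the case we need directly.

*Proof:* We may assume $\eta<1$. Start from (7), put $\lambda_i=a_i-c_i$, and order the indices so that $\lambda_1,\ldots,\lambda_r$ are the positive coefficients. Define

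$$X_k=\sum_{i\le k}\lambda_i|x_i|^2\quad(0\le k\le r),\qquad Y=-\sum_{i>r}\lambda_i|x_i|^2,$$

so that $Z=X_r-Y$. With $\delta=\sum_i\min\{a_i,c_i\}$, the means are $p=\mathrm E\{X_r\}=1/(2\eta)-\delta$ and $q=\mathrm E\{Y\}=1/2-\delta$. Thus $p>q\ge0$ and $q\le\eta p$.

For $1\le k\le r$ and $z\ge0$,

$$\mathrm E\{\min(\lambda_k|x_k|^2,z)\}=\lambda_k(1-e^{-z/\lambda_k})=\lambda_k\Pr(\lambda_k|x_k|^2\le z).$$

Condition on $X_{k-1}$ and $Y$, which are independent of $x_k$, and take $z=\max\{Y-X_{k-1},0\}$. Averaging gives

$$\mathrm E\{\min(X_k,Y)-\min(X_{k-1},Y)\}=\lambda_k\Pr(X_k\le Y)\ge\lambda_k\Pr(Z\le0).$$

The sum over $k$ telescopes, so

$$p\Pr(Z\le0)\le\mathrm E\{\min(X_r,Y)\}\le q\le\eta p.$$

This proves the bound $\eta$. For $\mathbf W=\mathbf I_2$, $\mathbf A=\operatorname{diag}\{1,0\}$, and $\mathbf C=\operatorname{diag}\{0,1\}$, the probability in (6) equals $\eta/(1+\eta)$. Letting $\eta\to0$ shows that the constant is the best possible.

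Using the new bound in the proof of Theorem 1 gives the first part of (10). For every $t>M$, a feasible vector of value greater than $v^\star/t$ therefore exists. Letting $t$ decrease to $M$ gives the second part. ■

## Appendix II. The Real-Valued Problem

Now let all matrices and vectors in (1) and (2) be real, and draw the samples in Table I from $\mathcal N(\mathbf 0,\mathbf W^\star)$. The following result contains [4, Theorem 2].

**Theorem 2:** Let $P>0$, and let $\mathbf A_j\ne\mathbf 0$ and $\mathbf B_j$, $j=1,\ldots,M$, be real symmetric positive semidefinite. For every optimal $\mathbf W^\star$ and every $t>0$, the real-valued procedure satisfies

$$\Pr\left(\hat u^\star\le\frac{v^\star}{t}\right)\le\left(\frac{2M}{\sqrt t}\right)^L.\tag{11}$$

In particular, $\gamma\le80M^2$ with probability at least $1-20^{-L/2}$, which exceeds $1-(0.9521)^L$.

*Proof:* In the proof of Lemma 1, take $\mathbf U$ orthogonal and $\boldsymbol x\sim\mathcal N(\mathbf 0,\mathbf I)$. Equation (7) is unchanged. Since $\mathrm E\{e^{-\lambda x_i^2/2}\}=(1+\lambda)^{-1/2}$ for $\lambda>-1$, the product estimate in (8) gives

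$$\Pr(Z\le0)\le\mathrm E\{e^{-Z/2}\}=\prod_i(1+a_i-c_i)^{-1/2}\le2\sqrt\eta.$$

By (9), we have $\Pr(f_j(\boldsymbol w)\le v^\star/t)\le2/\sqrt t$ for each $j$. The union bound and the independence of the candidates give (11). Finally, take $t=80M^2$ and use (3). ■
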